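# How close to uniform can a Pfaffian GNN get? One logarithm for each link of the chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) with sigmoid activation cannot express all queries of graded modal logic (GC2) uniformly, but size $O(\log\log\Delta)$ suffices on graphs of degree at most $\Delta$ (Khalife and Tonelli-Cueto, 2024). We determine how far this rate can be lowered by choosing another bounded Pfaffian activation. The answer is governed by the length $r$ of its Pfaffian chain. Charge a GNN for its neurons and for the number of digits in the integer part of its largest weight. For every $r\ge2$, the optimal cost is then $(\log^{(r+1)}\Delta)^{\Theta(1)}$, where $\log^{(j)}$ is the $j$-fold logarithm. For networks of fixed size and every $r\ge1$, the optimal number of digits is $\Theta(\log^{(r+1)}\Delta)$. Thus every iterated logarithm is attainable and $\log^*\Delta$ is not. The lower bound holds for all bounded Pfaffian activations, with real weights, any number of iterations and no classification margin.

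## 1 Introduction

Logic gives a precise way to compare GNN architectures. Barceló et al. (2020) showed that each GC2 query is computed on all graphs by one sum-aggregation GNN with clipped ReLU activation. Grohe (2021) asked whether the sigmoid can replace this activation. The role of the activation has since been studied extensively for ReLU and eventually constant functions (Benedikt et al., 2024; Barceló et al., 2025; 2026). Kuusisto and Lutz (2026) survey the area.

Khalife and Tonelli-Cueto (2024) answered Grohe's question negatively. They considered the query

$$Q_1(v):\quad\text{every neighbor of }v\text{ has degree at least }2.$$

They showed that no GNN expresses $Q_1$ uniformly if its activation is bounded, Pfaffian, and converges superpolynomially fast. They also built sigmoid GNNs of size $O(d\log\log\Delta)$ for queries of depth $d$ on graphs of degree at most $\Delta$, and called this *almost-uniform* expressivity.

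Their impossibility theorem gives no rate, and we know of no quantitative version in the literature. This leaves open how close to constant the cost can get within their class of activations. The question only makes sense if the weights are counted, since a sufficiently steep sigmoid handles any given $\Delta$ at constant size. We therefore charge a network $n+\log W$, where $n$ counts its neurons and $W$ bounds its weights. Their construction for $Q_1$ has cost $O(\log\log\Delta)$.

**Main contributions.** We prove that every bounded Pfaffian activation with a chain of length $r\ge2$ needs cost $(\log^{(r+1)}\Delta)^{\Omega(1)}$ for $Q_1$. For each $r$, we give an explicit sigmoidal activation with a chain of length $r$ that expresses every GC2 query at cost $O(\log^{(r+1)}\Delta)$. With weights independent of $\Delta$, the same activation achieves size $O(d\log^{(r)}\Delta)$. In this last regime our bounds differ by one logarithm. We show that a superpolynomial improvement of the lower bound would imply an arithmetic circuit lower bound for $\prod_{j\le K}(x-j)$.

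Our lower bound does not rely on saturation of the activation. We show that one offending neighbor has *exactly* the same effect on a vertex as a bounded real combination of harmless neighbors. To bound this combination, we prove a Remez-type inequality along trajectories of polynomial vector fields. It builds on the ideal-theoretic method of Françoise and Yomdin (1997) and Novikov and Yakovenko (1999). The zero bound of the latter involves a tower of four exponentials in the dimension, which is too large for short chains. An effective Schwarz lemma lets us work with two. Related zero estimates (Binyamini, 2015; Binyamini and Salant, 2026) impose conditions on the vector field or the trajectory, whereas we need uniformity over all weights. The use of Khovanskii's bounds for neural networks goes back to Karpinski and Macintyre (1997).

Section 2 fixes the definitions and Section 3 states the results. Sections 4 and 5 explain the lower and upper bounds, and Section 6 discusses what remains open. The appendices complete the proofs.

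## 2 Preliminaries

**Notations.** Graphs are finite, simple and undirected, with vertices colored from a fixed palette. Logarithms are natural. We write $\exp_j$ and $\log^{(j)}$ for $j$-fold iterates, with $\exp_0(x)=x$. Statements involving $\log^{(j)}\Delta$ are made for $\Delta$ large enough that this quantity is at least $1$. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Definition 2.1 (GNN).** A GNN with activation $\sigma$ and $T$ iterations consists of maps $\mathsf{comb}_t:\mathbb R^{d_t}\times\mathbb R^{d_t}\to\mathbb R^{d_{t+1}}$ for $0\le t<T$, with $d_T=1$. Each is a feedforward network with at least one hidden $\sigma$-layer and an affine output layer. The embedding $\xi^0(v)$ is the one-hot color vector, and

$$\xi^{t+1}(v)=\mathsf{comb}_t\Big(\xi^t(v),\sum_{w\sim v}\xi^t(w)\Big).$$

The *size* of a feedforward network is the sum of its layer widths, including input and output. The size of the GNN is the largest size of a $\mathsf{comb}_t$, and its *total size* $n$ is the sum of these sizes. We let $W\ge2$ bound the absolute values of all weights and biases. The *cost* is $n+\log W$.

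**Definition 2.2 (GC2).** GC2 queries are built from the true formula $\top$ and the color tests using $\neg\phi$, $\phi\wedge\psi$ and $\exists^{\ge k}y\,(E(x,y)\wedge\phi(y))$. The *depth* of a query is its total number of color tests, connectives and quantifiers, not counting the guards $E(x,y)\wedge$. The query $Q_1$ is in GC2.

**Definition 2.3 (Pfaffian functions).** Analytic functions $f_1,\dots,f_r$ on $\mathbb R^p$ form a *Pfaffian chain* if each partial derivative of $f_i$ is a real polynomial in $x,f_1,\dots,f_i$. A function $\sigma:\mathbb R\to\mathbb R$ is *Pfaffian of order $r$* if it is the last member of a chain of length $r$.

**Example 2.1.** Let $\sigma_1(x)=1/(1+e^{-x})$, which has order $1$. For $r\ge2$, let

$$\sigma_r(x)=\frac{\exp_{r-1}(0)}{\exp_r(-x)}.$$

Thus $\sigma_2(x)=e^{-e^{-x}}$ is the Gompertz function. With $f_i(x)=\exp_i(-x)$, we have $f_i'=-f_1\cdots f_i$ and $\sigma_r'=f_1\cdots f_{r-1}\sigma_r$. So $\sigma_r$ has order $r$. Each $\sigma_r$ increases from $0$ to $1$ and approaches both limits at least exponentially fast. It therefore belongs to the class studied by Khalife and Tonelli-Cueto.

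## 3 Statement of the contributions

**Definition 3.1.** A GNN *expresses* $Q$ on a class of graphs if, for some $\epsilon<1/2$, its output is at least $1-\epsilon$ where $Q$ holds and at most $\epsilon$ elsewhere. It *decides* $Q$ on the class if, for some $\theta\in\mathbb R$, the truth value of $Q(v)$ is a function of $\operatorname{sign}(\xi^T(v)-\theta)\in\{-1,0,1\}$.

The first notion is that of Grohe (2021), and it implies the second. We prove lower bounds for deciding and upper bounds for expressing.

### 3.1 A lower bound for every bounded Pfaffian activation

**Theorem 3.1.** *Let $\sigma$ be a bounded Pfaffian function of order $r$. Suppose that a GNN with activation $\sigma$, total size $n$ and weight bound $W$ decides $Q_1$ on all one-colored trees of degree at most $\Delta$. Then:*

- *(a) if $r\ge3$, then $n^2+\log W\ge c\log^{(r+1)}\Delta$;*
- *(b) if $r\le2$, then $n^5+\log W\ge c\log^{(3)}\Delta$;*
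- *(c) for every $r\ge1$, we have $\log W\ge c_n\log^{(r+1)}\Delta$.*

*Here $c>0$ depends only on $\sigma$ and its chain, and $c_n>0$ depends also on $n$.*

Letting $\Delta\to\infty$ recovers the impossibility of uniform expressivity, with no assumption on the rate of convergence of $\sigma$ and no margin.

### 3.2 Activations that attain the bound

**Theorem 3.2.** *Let $r\ge1$ and let $Q$ be a GC2 query of depth $d\ge1$. On graphs of degree at most $\Delta$, the query $Q$ is expressed with $\epsilon=1/4$ by GNNs with activation $\sigma_r$ of each of the following kinds:*

- *(a) $d$ iterations, size $O(d)$, and $W=O(\log^{(r)}\Delta)$;*
- *(b) $d+1$ iterations, size $O(d\log^{(r)}\Delta)$, and $W=O(1)$.*

*The constants depend on $r$, the palette and the largest counting threshold in $Q$.*

Theorems 3.1 and 3.2(a) immediately give the following.

**Corollary 3.3.** *For $r\ge2$, the best cost for $Q_1$ achievable with a bounded Pfaffian activation of order $r$ is $(\log^{(r+1)}\Delta)^{\Theta(1)}$. For $r\ge1$ and any sufficiently large fixed bound on $n$, the best value of $\log W$ is $\Theta(\log^{(r+1)}\Delta)$. No bounded Pfaffian activation achieves cost $O(\log^*\Delta)$.*

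When $W=O(1)$, the two theorems are one logarithm apart. The next result identifies an obstacle to raising the lower bound.

**Proposition 3.4.** *Let $r\ge2$ and let $K$ be sufficiently large. Suppose that $\prod_{j=1}^K(x-j)$ has an arithmetic circuit with $s$ gates, using $+$, $\times$ and real constants. Then a GNN with activation $\sigma_r$, two iterations, size $O(s^2)$ and $W=O(1)$ expresses $Q_1$ on graphs of degree at most $\exp_r(K)$.*

A size lower bound for $\sigma_r$ that is superpolynomial in $\log^{(r+1)}\Delta$ would therefore rule out circuits of size $(\log K)^{O(1)}$ for these polynomials. To our knowledge this is open even for constant-free circuits, where it is a special case of the $\tau$-conjecture of Shub and Smale (1995).

## 4 Bounded Pfaffian GNNs: the lower bound

Fix $\sigma$ and a GNN as in Theorem 3.1. In this section and in Appendices A and C, constants may depend on $\sigma$ and its chain.

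We use trees of depth two, as do Khalife and Basu (2023) and Khalife and Tonelli-Cueto (2024). A child of the root has *type* $k$ if it carries $k$ leaves. For $\mu\in\mathbb N^K$, let $\mathcal T[\mu]$ have $\mu_k$ children of type $k$ for $1\le k\le K$. Let $\mathcal T^+[\mu]$ have one further child, of type $0$. Then $Q_1$ holds at the root of $\mathcal T[\mu]$ and fails at the root of $\mathcal T^+[\mu]$.

A branch sees the rest of the tree only through the *history* $y=(y^0,\dots,y^{T-1})$ of root embeddings. The embeddings $a^t$ of a child of type $x$ and $b^t$ of its leaves satisfy

$$a^{t+1}=\mathsf{comb}_t(a^t,\,y^t+xb^t),\qquad b^{t+1}=\mathsf{comb}_t(b^t,a^t),\qquad a^0=b^0=y^0=e_1. \tag{1}$$

These equations make sense for real $x$. Write $a^t_y(x)$ for the solution, which depends only on the $y^i$ with $i<t$. Collect everything the child sends to the root in

$$\Phi_y(x)=\big(a_y^0(x),\dots,a_y^{T-1}(x)\big).$$

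At the root of $\mathcal T[\mu]$ we have

$$y^{t+1}=\mathsf{comb}_t\Big(y^t,\sum_{k=1}^K\mu_k\,a_y^t(k)\Big). \tag{2}$$

This makes sense for real $\mu$, and defines an analytic function $F(\mu)=y^T$ on $\mathbb R^K$.

The main estimate says that the messages of type $0$ are a bounded combination of the others.

**Proposition 4.1.** *There are an integer $K=2^{O(n^2)}$ and a number $H\ge1$ with*

$$\log H\le\exp_2(Cn^5)\cdot\Big(\exp_{r-1}\big((2^{n^2}W)^C\big)\Big)^{Cn^4} \tag{3}$$

*such that the following holds. For the history $y$ of any tree $\mathcal T^+[\mu]$, there is $\eta\in\mathbb R^K$ with $\|\eta\|_1\le H$ and*

$$\Phi_y(0)=\sum_{k=1}^K\eta_k\Phi_y(k).$$

The root can amplify a small error by passing it through its many children. Since this identity is exact, there is no error to amplify.

**Lemma 4.2.** *For each $\mu\in\mathbb N^K$, the output at the root of $\mathcal T^+[\mu]$ equals $F(\mu+\eta)$ for some $\eta$ with $\|\eta\|_1\le H$.*

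*Proof.* Let $y$ be the history of $\mathcal T^+[\mu]$, and take $\eta$ from Proposition 4.1. At iteration $t$, the root receives

$$a_y^t(0)+\sum_k\mu_ka_y^t(k)=\sum_k(\mu_k+\eta_k)a_y^t(k).$$

So its embeddings solve (1) and (2) with $\mu+\eta$ in place of $\mu$. These recursions have a unique solution. ∎

If the GNN decides $Q_1$ up to a very large degree, then $F-\theta$ must vanish near every integer point of a very large box. The zero set of a nonzero Pfaffian function of bounded complexity cannot be that dense. Appendix C makes this precise and obtains the technical form of Theorem 3.1.

**Theorem 4.3.** *Under the hypotheses of Theorem 3.1, $\log\Delta$ is at most the right-hand side of (3), for a suitable constant $C$.*

Proposition 4.1 has three ingredients. First, Khovanskii's theorem shows that any linear functional of $\Phi_y$ is monotone on some interval $[k,k+1]\subseteq[1,K]$. On that interval it is controlled by its values at integers. Second, a Remez-type inequality carries this control to $x=0$, at a price depending on the magnitude of the chain. Third, the first $r-1$ members of the chain grow at most like $\exp_{r-1}(|x|^C)$, and the last member is bounded. This third step determines the height of the tower.

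## 5 Towards matching upper bounds

Theorem 3.2 uses the subformula construction of Barceló et al. (2020), with different tolerances for the two truth values. A vertex may add up $\Delta$ false values, so each must be $O(1/\Delta)$. A counting threshold is reached with a bounded number of true values, so constant accuracy suffices for those. Only one tail of the activation therefore needs to be thin, and

$$\sigma_r(-u)=O\big(1/\exp_r(u)\big). \tag{4}$$

A gain of $O(\log^{(r)}\Delta)$ suffices. It can be supplied by large weights or by duplicating coordinates.

Proposition 3.4 needs no gain. A polynomial cancels the messages of types $1,\dots,K$, and (4) handles all larger types. Small weights let the network evaluate this polynomial at a small scale, at the expense of the margin. Appendix D contains both proofs.

## 6 Discussion and open questions

For bounded Pfaffian activations, the length of the chain determines how many logarithms can be taken in the cost of expressing GC2. Three limitations remain.

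First, the exponent in Corollary 3.3 is not determined. For $r\ge3$ it lies between $1/2$ and $1$, and the loss comes from the quadratic exponent in Khovanskii's bound. Second, for $r=1$ our bound is sharp for the weights at fixed size, but we do not claim that it is sharp for the size. Third, the proof uses that embeddings are bounded. It does not cover architectures that pass on an aggregated value without applying the activation.

It would also be interesting to know whether a constant margin and bounded weights force size $(\log^{(r)}\Delta)^{\Omega(1)}$ for $r\ge2$. Proposition 3.4 does not address this case, because its margin may be very small.

## References

- P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J.-P. Silva. The logical expressiveness of graph neural networks. ICLR, 2020.
- P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. A logical view of GNN-style computation and the role of activation functions. arXiv:2512.19332, 2025.
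- P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. The Boolean power of ReLU. arXiv:2608.12617, 2026.
- S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- M. Benedikt, C.-H. Lu, T. Tan. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151, 2024.
- G. Binyamini. Zero counting and invariant sets of differential equations. arXiv:1510.00120, 2015.
- G. Binyamini, Y. Salant. Sharp zero estimates for trajectories of polynomial vector fields. arXiv:2609.24148, 2026.
- J.-P. Françoise, Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146, 1997.
- M. Grohe. The logic of graph neural networks. LICS, 2021.
- M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54, 1997.
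- S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.
- S. Khalife, J. Tonelli-Cueto. Is uniform expressivity too restrictive? Towards efficient expressivity of GNNs. arXiv:2410.01910, 2024.
- A. Khovanskii. *Fewnomials*. AMS, 1991.
- A. Kuusisto, C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.
- M. Lotz, A. Natarajan. Khovanskii's Bézout-type theorem for Pfaffian functions: a self-contained proof, and applications. arXiv:2607.29267, 2026.
- D. Novikov, S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier* 49, 1999.
- M. Rosenlicht. The rank of a Hardy field. *Trans. Amer. Math. Soc.* 280, 1983.
- M. Shub, S. Smale. On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". *Duke Math. J.* 81, 1995.
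- Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## A Facts about Pfaffian functions

We use the following simplified form of Khovanskii's bound (Khovanskii, 1991; Lotz and Natarajan, 2026, Theorem 1.2).

**Theorem A.1.** *Consider a Pfaffian chain of length $q$ on $\mathbb R^p$ whose defining polynomials have degree at most $D$. If $f$ is a polynomial of degree at most $D$ in $x$ and the chain, then $\{f=0\}$ has at most $2^{q^2+1}(6pD)^{p+q}$ connected components.*

A *$\sigma$-circuit* of length $L$ is a sequence of $L$ gates. Each gate is an input variable, a real constant, a sum of two earlier gates, a product of an earlier gate with an input or constant gate, or $\sigma$ applied to an earlier gate.

**Lemma A.2.** *Let a $\sigma$-circuit have length $L$, inputs $x$, and $\sigma$-gates with arguments $z_1,\dots,z_m$, in this order. Put $u_{i,l}=f_l(z_i)$. Let $c$ list the constants of the circuit and the coefficients of the polynomials defining the chain of $\sigma$. Then the $u_{i,l}$ form a Pfaffian chain of length $rm$. Moreover, for some $D=O(L^2)$, every gate and every $\partial u_{i,l}/\partial x_j$ is an integer polynomial in $(x,c,u)$ of degree at most $D$ and norm at most $2^D$.*

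*Proof.* By induction, every gate is an integer polynomial in $(x,c,u)$ of degree at most $L$ and norm at most $2^L$. The polynomial $Z_i$ representing $z_i$ involves only the $u_{i',l'}$ with $i'<i$. If $f_l'(z)=G_l(z,f_1(z),\dots,f_l(z))$, then

$$\frac{\partial u_{i,l}}{\partial x_j}=G_l(Z_i,u_{i,1},\dots,u_{i,l})\Big(\frac{\partial Z_i}{\partial x_j}+\sum_{i'<i,\;l'}\frac{\partial Z_i}{\partial u_{i',l'}}\frac{\partial u_{i',l'}}{\partial x_j}\Big).$$

This system is triangular. Each increment of $i$ adds $O(L)$ to the degree bound and multiplies the norm bound by $2^{O(L)}$. ∎

The next lemma is a rank argument for Hardy fields in the manner of Rosenlicht (1983). We include a proof because the exact height of the tower matters.

**Lemma A.3.** *If $f_1,\dots,f_q$ is a Pfaffian chain on $\mathbb R$, there is $C$ such that $|f_i(x)|\le\exp_q(R^C)$ whenever $R\ge2$ and $|x|\le R$.*

*Proof.* By reflection and continuity, it suffices to consider $x\to+\infty$. The field $\mathcal K=\mathbb R(x,f_1,\dots,f_q)$ is closed under differentiation and has transcendence degree at most $q+1$. By Theorem A.1, every $h\in\mathcal K$ eventually has constant sign, and so is also eventually monotone. After clearing denominators and extending the chain, the same theorem shows that $h-\exp_j(x^C)$ eventually has constant sign, for all $j,C\in\mathbb N$.

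Call $h$ *$j$-fast* if it eventually exceeds $\exp_j(x^C)$ for every $C$. It suffices to show that $\mathcal K$ has no $q$-fast element.

Suppose that $h$ is $j$-fast with $j\ge1$, and put $h^\dagger=h'/h\in\mathcal K$. Since $\log h$ grows faster than linearly, $h^\dagger$ is eventually positive and increasing. Hence $\log h(x)\le O(1)+xh^\dagger(x)$, and $h^\dagger$ is $(j-1)$-fast. Also, for each $k\ge1$, we eventually have $(h^\dagger)^k<h$. Otherwise $(h^{-1/k})'\le-1/k$ for all large $x$, which is impossible for a positive function.

Given a $q$-fast $h_0$, put $h_{i+1}=h_i^\dagger$ for $i<q$, and $h_{q+1}=x$. These functions tend to infinity, and each dominates every power of the next. In a nonzero polynomial in them, the lexicographically largest monomial dominates all others. They are thus $q+2$ algebraically independent elements of $\mathcal K$, a contradiction. ∎

## B A Remez-type inequality along trajectories

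Implicit constants in this appendix are absolute. We use two published results.

**Theorem B.1** (Novikov and Yakovenko, 1999). *Let a polynomial $P$ and a polynomial vector field $V$ on $\mathbb C^N$ have degree at most $D$, with $N,D\ge2$. View $V$ as a derivation. Then $V^{\nu+1}P$ lies in the ideal $(P,VP,\dots,V^\nu P)$ for some $\nu\le D^{N^{O(N^2)}}$.*

**Theorem B.2** (Basu et al., 2006, Theorem 14.16). *Consider a prenex formula over the reals with one free variable and three quantifier blocks of at most $k$ variables each. Suppose that its polynomials have degree at most $D\ge2$ and integer coefficients of at most $b$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $bD^{O(k^3)}$ bits.*

The following Schwarz lemma turns an inequality with an unknown constant into one with an explicit constant.

**Lemma B.3.** *Let $\mathbf P=(P_0,\dots,P_\nu)$ be integer polynomials in $N\ge2$ variables. Let $B$ bound $N$, $\nu$, their degrees and the bit lengths of their coefficients. Let $M\ge2$ be an integer. Suppose that $g$ is holomorphic on $U=\{z\in\mathbb C^N:\|z\|_\infty<M+1\}$, and that on $U$ we have $|g|\le1$ and $|g|\le C_0\|\mathbf P\|_\infty$ for some finite $C_0$. Then*

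$$|g(p)|\le M^{B^{O(N^3)}}\|\mathbf P(p)\|_\infty\qquad\text{whenever }\|p\|_\infty\le M.$$

*Proof.* The claim is clear where $\mathbf P(p)=0$. After permuting the $P_j$, it suffices to treat

$$S=\{p:\|p\|_\infty\le M,\ \|\mathbf P(p)\|_\infty=|P_0(p)|>0\}.$$

On $\Omega=\{P_0\ne0\}$, define

$$\iota(z)=\big(z,\,P_1(z)/P_0(z),\dots,P_\nu(z)/P_0(z)\big)\in\mathbb C^{N+\nu}.$$

For $\tau\in\mathbb R^{N-1}$, define the linear map $\pi_\tau:\mathbb C^{N+\nu}\to\mathbb C^{N-1}$ by $\pi_\tau(w)_i=\sum_j\tau_i^{\,j}w_j$. For $\varepsilon>0$, consider the following statement.

> $(*_\varepsilon)$ For every $p\in S$ there are $\tau$ and $\rho\in(0,1/2)$ such that every $z\in\Omega$ with $\pi_\tau\iota(z)=\pi_\tau\iota(p)$ and $\|\iota(z)-\iota(p)\|_2=\rho$ satisfies $|P_0(z)|\ge\varepsilon$.

*Step 1: the statement holds for some $\varepsilon>0$.* The Zariski closure $X$ of $\iota(\Omega)$ is irreducible of dimension $N$. Hence $E=X\cap\{P_0=0\}$ has dimension at most $N-1$. Fix $w$ in the Euclidean closure of $\iota(S)$, which is compact.

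For $w'\ne w$, the polynomial $t\mapsto\sum_jt^j(w'_j-w_j)$ is nonzero. So a given variety of positive dimension lies in the hyperplane $\{w':\sum_jt^j(w'_j-w_j)=0\}$ for only finitely many $t$. Choosing $\tau_1,\dots,\tau_{N-1}$ in turn, we can therefore make $E\cap\{\pi_\tau=\pi_\tau(w)\}$ finite. Choose $\rho\in(0,1/2)$ different from the distances between $w$ and the points of this set.

This pair $(\tau,\rho)$ works, with a common $\varepsilon>0$, for all $p\in S$ with $\iota(p)$ near $w$. Otherwise there would be sequences $p_i,z_i$ satisfying the two equations in $(*_\varepsilon)$, with $\iota(p_i)\to w$ and $P_0(z_i)\to0$. A limit point of $\iota(z_i)$ would lie in the finite set, at distance $\rho$ from $w$. Compactness now gives one $\varepsilon$ for all of $S$.

*Step 2: it holds for $\varepsilon=M^{-B^{O(N^3)}}$.* Clear denominators and separate real and imaginary parts. Then $(*_\varepsilon)$ becomes a formula with free variable $\varepsilon$ and three blocks of at most $2N$ variables. Its degrees are $O(B)$ and its coefficients have $B^{O(1)}\log M$ bits.

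The valid $\varepsilon$ form a nonempty interval with left endpoint $0$. By Theorem B.2, its right endpoint is either infinite or a positive root of a nonzero integer polynomial with coefficients of $B^{O(N^3)}\log M$ bits. Cauchy's root bound gives the claim.

*Step 3: the maximum principle.* Fix $p\in S$ with $g(p)\ne0$, and take $\tau,\rho$ from $(*_\varepsilon)$. The analytic set

$$\Gamma=\{z\in\Omega:\pi_\tau\iota(z)=\pi_\tau\iota(p)\}$$

is defined by $N-1$ equations, so it has positive dimension at each of its points. Let $\Gamma_\rho$ be the part where $\|\iota(z)-\iota(p)\|_2\le\rho$. Then $\Gamma_\rho\subset U$, and $\|\mathbf P\|_\infty\le2|P_0|$ on $\Gamma_\rho$. Thus $h=g/P_0$ is bounded there by $2C_0$.

Fix an integer $k\ge1$. The sets $\Gamma_\rho\cap\{|P_0|\ge\delta\}$ are compact for $\delta>0$. Since $h$ is bounded, $|h^kP_0|$ attains its maximum over $\Gamma_\rho$, and its maximizers form a compact set. Let $z^*$ be a maximizer farthest from $p$ in the Euclidean norm.

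Suppose that $\|\iota(z^*)-\iota(p)\|_2<\rho$. Then $\Gamma_\rho$ contains a nonconstant holomorphic disc centered at $z^*$. By the maximum principle, $h^kP_0$ is constant on this disc. The subharmonic function $\|z-p\|_2^2$ is then maximal at the center and hence constant. This forces the disc to be constant, a contradiction.

Therefore $|P_0(z^*)|\ge\varepsilon$, and

$$|h(p)|^k|P_0(p)|\le\varepsilon^{-k}\sup_U|P_0|.$$

Taking $k$-th roots and letting $k\to\infty$ gives $|h(p)|\le1/\varepsilon$. ∎

**Proposition B.4.** *Let $P$ and the components of a vector field $V$ be integer polynomials in $N$ variables, of degree at most $D$ and norm at most $2^D$. Let $\gamma:[0,K]\to[-M,M]^N$ be a trajectory of $V$, where $N,D,M\ge2$ are integers. Put $\varphi=P\circ\gamma$. For every interval $I\subseteq[0,K]$ of length $1$,*

$$\max_{[0,K]}|\varphi|\le H\max_I|\varphi|,\qquad\text{where}\quad\log H\le K\,M^{O(D)}\,D^{N^{O(N^2)}}.$$

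*Proof.* Let $P_j=V^jP$, so that $\varphi^{(j)}=P_j\circ\gamma$. Take $\nu$ from Theorem B.1 and put $\mathbf P=(P_0,\dots,P_\nu)$. Applying $V$ to a polynomial of degree $e$ adds at most $D$ to its degree and multiplies its norm by at most $e2^D$. So the degrees and the logarithms of the norms of $P_0,\dots,P_{\nu+1}$ are at most $D^{N^{O(N^2)}}$.

On the complex polydisc of radius $M+2$, we have $\|V\|_\infty\le\Lambda:=2^D(M+2)^D$. For real $|t|\le1/\Lambda$, the flow $\Psi_t$ is therefore holomorphic on $U=\{\|z\|_\infty<M+1\}$, with values in that polydisc.

Since $P_{\nu+1}$ lies in the ideal generated by $\mathbf P$, the vector $\mathbf P(\Psi_tz)$ solves a linear differential equation in $t$. Its coefficients are bounded uniformly for $z\in U$. Grönwall's inequality gives

$$|P_j\circ\Psi_t|\le C_0\|\mathbf P\|_\infty\quad\text{on }U\qquad(j\le\nu+1)$$

for some finite $C_0$, which we do not need to estimate.

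Divide each nonzero $P_j\circ\Psi_t$ by the maximum of $|P_j|$ on the polydisc of radius $M+2$, and apply Lemma B.3. Writing $J(x)=\max_{j\le\nu}|\varphi^{(j)}(x)|$, we obtain

$$|\varphi^{(j)}(x')|\le A\,J(x)\qquad\big(j\le\nu+1,\ \ x,x'\in[0,K],\ \ |x-x'|\le1/\Lambda\big), \tag{5}$$

where $\log A\le D^{N^{O(N^2)}}\log M$. We may assume $A\ge\Lambda$. Let $x_0$ be the left endpoint of $I$. Iterating (5) yields

$$\max_{[0,K]}|\varphi|\le A^{\lceil K\Lambda\rceil}J(x_0). \tag{6}$$

It remains to bound $J(x_0)$. Put $\delta=\max_I|\varphi|$ and $\ell=1/(2(\nu+1)A)$. For $j\le\nu$, the $j$-th forward difference of $\varphi$ at $x_0$ with step $\ell$ has absolute value at most $2^j\delta$. It equals $\ell^j\varphi^{(j)}(\zeta)$ for some $\zeta\in[x_0,x_0+j\ell]$. Applying (5) to $\varphi^{(j+1)}$ gives

$$|\varphi^{(j)}(x_0)|\le(2/\ell)^j\delta+\nu\ell A\,J(x_0)\le(2/\ell)^\nu\delta+\tfrac12J(x_0).$$

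Thus $J(x_0)\le2(2/\ell)^\nu\delta$. Substituting in (6) completes the proof. ∎

## C Proof of Theorem 3.1

**Proof of Proposition 4.1.** Fix a history $y$ and a vector $\lambda$ with $\|\lambda\|_\infty\le1$. By (1), the function $\varphi(x)=\langle\lambda,\Phi_y(x)\rangle$ has a $\sigma$-circuit of length $O(n^2)$ with at most $2n$ $\sigma$-gates. The weights and the entries of $y$ and $\lambda$ are constants of this circuit.

By Lemma A.2 and Theorem A.1, either $\varphi'\equiv0$ or $\varphi'$ has at most $K_0=2^{O(n^2)}$ zeros. The integer $K_0$ does not depend on the constants of the circuit. Set $K=K_0+2$. Then $\varphi$ is monotone on one of the $K_0+1$ intervals $I=[k,k+1]\subseteq[1,K]$, so

$$\max_I|\varphi|\le\max_{k\in\{1,\dots,K\}}|\varphi(k)|.$$

Every $\mathsf{comb}_t$ has a hidden layer and $\sigma$ is bounded. Hence all coordinates of $y^t,a^t,b^t$ are $O(nW)$. For $x\in[0,K]$, every gate is therefore bounded by some $R=O(Kn^2W^2)$.

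By Lemma A.2, the curve $\gamma(x)=(x,c,u(x))$ is a trajectory of an integer polynomial vector field, with $x'=1$ and $c'=0$. Its parameters are $N=O(n^2)$ and $D=O(n^4)$, and $\varphi$ is an integer polynomial in $\gamma$ obeying the same bounds. Apply Lemma A.3 to $f_1,\dots,f_{r-1}$, and use that $f_r=\sigma$ is bounded. This shows that $\gamma([0,K])\subseteq[-M,M]^N$ for an integer

$$M\le\exp_{r-1}\big((2^{n^2}W)^C\big).$$

Since $D^{N^{O(N^2)}}\le\exp_2(Cn^5)$, Proposition B.4 gives an $H$ satisfying (3), independent of $y$ and $\lambda$, such that

$$|\langle\lambda,\Phi_y(0)\rangle|\le H\max_{k\in\{1,\dots,K\}}|\langle\lambda,\Phi_y(k)\rangle|.$$

By homogeneity this holds for every $\lambda$. No hyperplane then strictly separates $\Phi_y(0)$ from the convex hull of the points $\pm H\Phi_y(k)$. So $\Phi_y(0)$ lies in this hull, as required. ∎

**Proof of Theorem 4.3.** We use a classical cube-counting argument going back to Vitushkin; see Yomdin and Comte (2004). Let $\theta$ be the threshold of the GNN, and let $Z=\{F=\theta\}\subseteq\mathbb R^K$.

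The function $F$ has a $\sigma$-circuit of length $O(Kn^2)$ with at most $(2K+1)n$ $\sigma$-gates. So does its restriction to any *flat*, meaning an affine subspace obtained by fixing some coordinates. By Lemma A.2 and Theorem A.1, the intersection of $Z$ with any flat has at most $\beta$ connected components, for an integer $\beta=2^{O(K^2n^2)}$.

Put $q=8^K\beta+1$ and $\ell=2H+2$. Suppose, for a contradiction, that

$$\Delta\ge K(q\ell+1)+1. \tag{7}$$

Take any axis-parallel cube of side $\ell$ in $[0,q\ell+1]^K$, and an integer point $\mu$ within sup-distance $1/2$ of its center. By (7), both $\mathcal T[\mu]$ and $\mathcal T^+[\mu]$ have degree at most $\Delta$. By Lemma 4.2, the sign of $F-\theta$ takes different values at two points $\mu$ and $\mu+\eta$ of the cube. Hence $Z$ meets every such cube, and $F\not\equiv\theta$.

Since $F$ is analytic, $Z$ is nowhere dense. We can therefore choose $a\in(0,1)^K$ so that $Z$ contains no vertex of the grid $a+\ell\{0,\dots,q\}^K$. For each of the $q^K$ closed cubes of this grid, select a face of least dimension that meets $Z$, possibly the cube itself.

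A selected face has positive dimension, and its relative boundary misses $Z$. Its relative interior thus contains a whole connected component of the intersection of $Z$ with the flat it spans. Consequently, each flat is spanned by at most $\beta$ selected faces. The grid has at most $2^K(q+1)^{K-1}$ flats of positive dimension, and each face belongs to at most $2^K$ cubes. So

$$q^K\le4^K(q+1)^{K-1}\beta\le8^Kq^{K-1}\beta,$$

contrary to the choice of $q$.

Thus (7) fails, and $\log\Delta\le\log H+O(K^2n^2)$. The last term is absorbed in (3) by increasing $C$. ∎

**Proof of Theorem 3.1.** Put $Y=(2^{n^2}W)^C$. For $r\ge2$, Theorem 4.3 gives

$$\log^{(2)}\Delta\le e^{Cn^5}+Cn^4\exp_{r-2}(Y).$$

If $r\ge3$, the right-hand side is at most $\exp_{r-2}(Y^{O(1)})$. Taking $r-1$ further logarithms proves (a). If $r=2$, one further logarithm proves (b). This also covers $r=1$, since a chain can be lengthened by prepending a constant.

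For $r\ge2$, part (c) follows from (a), (b) and $W\ge2$. For $r=1$, Theorem 4.3 gives $\log\Delta\le\exp_2(Cn^5)\,Y^{Cn^4}\le W^{C_n}$, which proves (c). ∎

## D Proofs for Section 5

**Proof of Theorem 3.2.** Let $k_Q\ge2$ bound the counting thresholds in $Q$. Use one coordinate for $\top$ and one for each other subformula, so at most $d+1$ in all. Call a coordinate *correct* if it lies in $[1-1/(4k_Q),1]$ wherever its formula holds, and in $[0,1/(4\Delta)]$ elsewhere.

The truth values of $\top$ and the color tests are linear functions of $\xi^0$. Initialize their coordinates with these values and the others with $0$, absorbing this linear map into the first iteration.

Let $x$ be the current vector at a vertex and $y$ the sum of the vectors at its neighbors. Assign to each subformula an affine form $z$:

| Subformula | Form $z$ |
|---|---|
| $\top$ | $1$ |
| a color test $\phi$ | $x_\phi$ |
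| $\neg\phi$ | $1-x_\phi$ |
| $\phi\wedge\psi$ | $x_\phi+x_\psi-1$ |
| at least $k$ neighbors satisfy $\phi$ | $y_\phi-k+1$ |

If the coordinates occurring in $z$ are correct, then $z\ge3/4$ where the subformula holds and $z\le1/4$ elsewhere. This is immediate for the first four rows. In the last row, $y_\phi\ge k(1-1/(4k_Q))\ge k-1/4$ in the true case, and $y_\phi\le k-1+1/4$ in the false case.

By (4), there is an integer $\lambda=O(\log^{(r)}\Delta)$ with

$$\sigma_r(\lambda/4)\ge1-\frac1{4k_Q},\qquad\sigma_r(-\lambda/4)\le\frac1{4\Delta}.$$

Update each coordinate to $\sigma_r(\lambda(z-1/2))$. The coordinates of $\top$ and the color tests stay correct. By induction, after $t$ iterations all subformulas of depth at most $t$ have correct coordinates. Outputting the coordinate of $Q$ at iteration $d$ proves (a).

For (b), let each embedding hold $\lambda$ copies of every coordinate and $\lambda$ copies of the constant $1$. A preliminary iteration creates them exactly: it applies $\sigma_r$ to each color indicator and recovers the indicator by a fixed affine map. Now $\lambda(z-1/2)$ is a sum of $\lambda$ copies of $z-1/2$, each reading its constant term from a copy of $1$. All coefficients are at most $k_Q$ in absolute value, and the affine output layer makes the new copies. ∎

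**Proof of Proposition 3.4.** Write $\sigma=\sigma_r$ and $\Delta=\lfloor\exp_r(K)\rfloor$, and put

$$\psi(x)=\sigma(-x)\prod_{j=1}^K(1-x/j).$$

Then $\psi(0)=\sigma(0)$ and $\psi(1)=\dots=\psi(K)=0$. For integers $x>K$, the product has absolute value $\binom{x-1}{K}\le2^x$. Since $r\ge2$ and $K$ is large, (4) gives $|\psi(x)|\le\sigma(0)/(4\Delta)$ for these $x$. Hence

$$\sum_{w\sim v}\psi(\deg w-1) \tag{8}$$

is at most $\sigma(0)/4$ if $Q_1(v)$ holds, and at least $3\sigma(0)/4$ otherwise.

In the first iteration, $x=\deg w-1$ is an affine function of the aggregated color vector, and it takes finitely many values. We let the weights depend on a parameter $\varepsilon\to0^+$. Say that an affine combination of the neurons in one layer *represents* a function $g$ if its coefficients tend to $0$ and its value is $\varepsilon^a(g(x)+o(1))$ for some integer $a\ge1$.

Constants are represented. So are scalar multiples and sums of represented functions, after multiplying by powers of $\varepsilon$ to equalize exponents. Fix $b$ with $\sigma'(b)\sigma''(b)\ne0$. As $u,v\to0$,

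$$\sigma(b+u)-\sigma(b)=u\,(\sigma'(b)+o(1)),$$

$$\sigma(b+u+v)-\sigma(b+u)-\sigma(b+v)+\sigma(b)=uv\,(\sigma''(b)+o(1)).$$

Multiply these identities by $\varepsilon/\sigma'(b)$ and $\varepsilon/\sigma''(b)$, respectively. They then carry a represented function, or the product of two, to the next layer using at most three neurons.

A first layer with neurons $\sigma(b+\varepsilon x)$ and $\sigma(-x)$ represents both $x$ and $\sigma(-x)$. Following the arithmetic circuit, we represent $\psi$ after $O(s)$ layers of width $O(s)$. For small $\varepsilon$, all weights are bounded by a constant depending only on $r$.

The second iteration receives the sum $\Sigma$ of these messages, which equals $\varepsilon^a$ times (8), up to $o(\varepsilon^a)$. Fix $\varepsilon$ small enough that the true and false cases are separated by a gap. Since $\sigma$ is strictly increasing, the output $\sigma(-\Sigma)$ is larger in the true cases than in the false cases, again with a gap. Adding a constant to center this gap at $1/2$ gives a GNN that expresses $Q_1$. ∎
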